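# On the Convergence and Sample Complexity of Greedy Value Iteration without Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when random perturbation of the features makes reinforcement learning tractable if only the optimal Q-value function is linear. In the worst case, this problem requires exponentially many samples. Perturbed features are known to make greedy algorithms efficient in contextual bandits, but the existing exploration-free theory for Markov decision processes assumes Bellman completeness.

We remove that assumption. In every smoothed episodic problem whose optimal weights have norm at least $b$, least-squares value iteration on fresh greedy data converges from any initialization. Its sample complexity is polynomial, and its regret over $T$ episodes grows as $\log T\log\log T$. Random exploration can destroy this guarantee: with $\varepsilon$-greedy data and horizon $H$, the worst-case cost of the same algorithm grows by $e^{\Theta(\varepsilon H)}$. Finally, the factor $b^{-2}$ in our bound is necessary for every algorithm, and smoothed discounted problems remain exponentially hard.

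## 1 Introduction

Value-based reinforcement learning (RL) fits a model of the optimal Q-value function $Q^\star$ and acts greedily with respect to it. The most basic assumption for this approach is *realizability*, which says that the model class contains $Q^\star$. Even for linear models, realizability alone does not permit efficient learning [2, 3, 4, 5]. Most guarantees therefore assume *Bellman completeness*, which says that the class is closed under the Bellman operator. Completeness constrains the dynamics, and adding one feature can break it.

Smoothed analysis [6] asks whether worst-case obstacles survive a small random perturbation. In linear contextual bandits, perturbed or diverse contexts make the greedy algorithm efficient without any exploration [7, 8]. Recent work carries this conclusion to least-squares value iteration (LSVI) in Markov decision processes (MDPs), under Bellman completeness [9, 10]. To our knowledge, the following question has remained open.

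> *Do perturbed features make RL efficient, and exploration unnecessary, under realizability alone?*

**Table 1.** Representative guarantees for value-based learning. Each also needs some form of feature diversity or regularity.

| Work | Multi-step | No completeness | No exploration | No minimum gap | Any initialization |
|---|:-:|:-:|:-:|:-:|:-:|
| Kannan et al. [7] | ✗ | n/a | ✓ | ✓ | ✓ |
| Wang et al. [4] | ✓ | ✓ | ✗ | ✗ | ✓ |
| Zhang et al. [1] | ✓ | ✓ | ✗ | ✓ | ✗ |
| Civitavecchia & Papini [9] | ✓ | ✗ | ✓ | ✓ | ✓ |
| This work | ✓ | ✓ | ✓ | ✓ | ✓ |

Three obstacles separate this question from the bandit case. First, LSVI can multiply its error at every stage even when the data are well conditioned [11]. Second, the greedy policy is discontinuous in the weights, so changing the weights shifts the data distribution. Third, a local analysis needs a warm start, which a greedy learner has no evident way to obtain.

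Our starting point is an idea of Zhang et al. [1] from their analysis of deep Q-networks. They measure distribution shift by the *fraction of greedy actions that are not optimal*, and they require regularity of this fraction only at the ground truth. We show that the same fraction controls the error multiplier of LSVI. We then show that the stages of an episodic problem supply one another with warm starts.

**Contributions.** This paper answers the question in both the episodic and the discounted setting.

**1. Global convergence without completeness or exploration.** In smoothed episodic MDPs, greedy LSVI run in epochs is efficient in samples and time, and it has nearly logarithmic regret.

**2. The cost of random exploration.** Using $\varepsilon$-greedy data costs at most a factor $(1-\varepsilon)^{-H}$. A one-dimensional example forces a cost of $e^{\Omega(\varepsilon H)}$.

**3. The limits of smoothing.** No algorithm can improve our dependence $b^{-2}$ on the norm of the optimal weights. No algorithm is efficient on smoothed discounted MDPs.

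## 2 Related Works

**Exploration-free learning.** Greedy linear bandits were analyzed under perturbed contexts in [7] and under covariate diversity in [8]. Civitavecchia and Papini [9] prove $\sqrt T$ regret for greedy LSVI under feature diversity. Saravanan and Salla [10] study the identifiability obstruction to greedy LSVI. Both works assume linear Bellman completeness. Our perturbation model is a version of the directional smoothness of [12].

**Learning with a linear optimal Q-value function.** The lower bounds in [2, 3, 4] use unperturbed features and a number of actions that grows with the dimension. Known sufficient conditions include a minimum gap with a generative model [13], a minimum gap with low variance or hypercontractivity [14, 4], and KL regularization with resets [15]. The corresponding algorithms explore deliberately, and they control errors through rollouts of policies learned for later stages. Our induction also runs backward over stages, but it uses ordinary one-step labels and no exploration. Smoothed problems generally have no minimum gap.

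**Stability of bootstrapping.** On-policy regression is classically known to be non-expansive [16], whereas off-policy data can amplify errors [11, 17]. Meyn [18] proves boundedness of discounted linear Q-learning under nearly greedy behavior. We use the same kind of comparison between the behavior and greedy feature covariances. Discounted Q-learning can still have spurious fixed points under realizability [19]. Fast rates follow from margin conditions in [20], and from stability around an accurate pilot estimate in [21].

## 3 Problem Formulation: Notation, Background, and Algorithm

**The Markov Decision Process.** An episodic MDP has horizon $H$, a measurable state space, and $A\ge2$ actions. The initial state $s_1$ has a fixed distribution. At stage $h$, the pair $(s_h,a_h)$ determines the joint law of the reward $r_h\in[-2,2]$ and the next state $s_{h+1}$. The optimal value functions satisfy $V^\star_{H+1}=0$ and

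$$Q_h^\star(s,a)=\mathbb E[r_h+V^\star_{h+1}(s_{h+1})\mid s,a],\qquad V_h^\star(s)=\max_aQ_h^\star(s,a).$$

By telescoping, the loss of a policy $\pi$ is

$$\mathcal L(\pi):=\mathbb E[V_1^\star(s_1)-V_1^\pi(s_1)]=\sum_{h=1}^H\mathbb E_\pi[V_h^\star(s_h)-Q_h^\star(s_h,a_h)].\tag{1}$$

Regret is the sum of the losses of the policies played. We write $\mathrm{gap}_h(s)$ for the difference between the two largest entries of $Q_h^\star(s,\cdot)$.

**The Linear Model.** The learner knows a feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$. Given weights $\theta=(\theta_1,\dots,\theta_H)$, the greedy policy $\pi_\theta$ maximizes $\langle\theta_h,\phi(s,a)\rangle$, with ties going to the smallest action. The $\varepsilon$-greedy policy instead takes a uniformly random action with probability $\varepsilon$. It therefore takes the greedy action with probability

$$p=1-\varepsilon+\varepsilon/A.$$

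### 3.1 The Value Iteration Algorithm

> **Algorithm 1: LSVI in epochs**
>
> **Input:** $\varepsilon\in[0,1]$, epoch sizes $N_1,N_2,\dots$, and arbitrary weights $\theta^{(0)}$.
>
> For $k=1,2,\dots$:
>
> 1. Collect $N_k$ episodes with the $\varepsilon$-greedy policy of $\theta^{(k-1)}$.
> 2. Set $\theta^{(k)}_{H+1}=0$. For $h=H,\dots,1$, use these episodes to compute
> $$\theta_h^{(k)}\in\arg\min_{\theta\in\mathbb R^d}\sum_{i=1}^{N_k}\Big(\langle\theta,\phi(s_h^i,a_h^i)\rangle-r_h^i-\max_a\langle\theta_{h+1}^{(k)},\phi(s_{h+1}^i,a)\rangle\Big)^2.$$

Each epoch solves $H$ ordinary least-squares problems. With $\varepsilon=0$, the algorithm never explores.

## 4 Theoretical Results

### 4.1 Takeaways of the Theoretical Findings

**Table 2.** Main notation.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\sigma$ | Size of the perturbation | $b$ | $\min_h\Vert\theta_h^\star\Vert$ |
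| $\rho$ | Feature diversity | $\Delta,\alpha$ | Margin scale and exponent |
| $R$ | Radius of the stable region | $\eta_k$ | Error bound in epoch $k$ |

**(T1) Greedy data can replace Bellman completeness.** Near the ground truth, the action used in a regression label is almost always the action that was played. The squared error is then multiplied by at most $1+1/H$ per stage. Each sufficiently large epoch brings one more stage into this regime.

**(T2) The tolerable exploration rate is of order $(\log H)/H$.** Exploration separates the played action from the action in the label. The squared error can then grow by a further factor of up to $1/p$ per stage.

**(T3) Smoothing needs a last stage with detectable values.** If the late weights are exponentially small, or if there is no last stage, every algorithm can be forced to use exponentially many samples.

### 4.2 Assumptions

**Assumption 1 (Realizability).** For each $h$, we have $Q_h^\star(s,a)=\langle\theta_h^\star,\phi(s,a)\rangle$ with $\|\theta_h^\star\|\le1$.

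**Assumption 2 (Diversity and margin).** There are $\rho,\Delta,\alpha>0$ such that, under the greedy and the $\varepsilon$-greedy policy of any weights, for all $h$ and $t>0$,

$$\mathbb E[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\rho I,\qquad \mathbb P(\mathrm{gap}_h(s_h)\le t)\le(t/\Delta)^\alpha.$$

The second inequality involves only $Q^\star$. It plays the role of the Hölder condition at the ground truth in [1]. Both inequalities follow from the next property.

**Definition 1 (Smoothness).** A random state $s$ is *$\sigma$-smooth* if, for every unit vector $v$ and all actions $a\ne a'$, the variables $\langle v,\phi(s,a)\rangle$ and $\langle v,\phi(s,a)-\phi(s,a')\rangle$ have densities bounded by $1/\sigma$. An MDP is $\sigma$-smooth if its initial distribution and all its next-state distributions are $\sigma$-smooth.

For example, an adversary may choose the next feature vectors, after which independent uniform or truncated Gaussian noise is added to their coordinates. As in smoothed bandits, realizability refers to the perturbed features. It places no constraint on the dynamics, because for any transition kernel and weights the Bellman equation defines rewards that satisfy Assumption 1.

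**Lemma 1 (Smoothness gives diversity and a margin).** If a $\sigma$-smooth MDP satisfies Assumption 1 with $b>0$, then Assumption 2 holds for every policy, with

$$\rho=\frac{\sigma^2}{12A^2},\qquad\Delta=\frac{\sigma b}{A^2},\qquad\alpha=1.$$

### 4.3 Major Theoretical Results

Fix $\delta\in(0,1)$ and define

$$u_k=\frac{1+\sqrt{2\log(8Hk^2/\delta)}}{\sqrt{N_k}},\qquad \eta_k=\frac{14Hu_k}{\rho\,p^{H/2}},\qquad R=\frac\Delta2\Big(\frac{\rho}{8H}\Big)^{1/\alpha}.\tag{2}$$

Lemma 2 describes a single epoch. It assumes nothing about the current weights at stages $1,\dots,h$.

**Lemma 2 (Each epoch gains one stage).** Under Assumptions 1 and 2, with probability at least $1-\delta$, the following holds for all $k$ and $h$. If $\eta_k\le R$ and $\|\theta_j^{(k-1)}-\theta_j^\star\|\le R$ for all $j>h$, then $\|\theta_j^{(k)}-\theta_j^\star\|\le\eta_k$ for all $j\ge h$.

**Theorem 1 (Global convergence to $Q^\star$).** Under Assumptions 1 and 2, for any initialization, with probability at least $1-\delta$, every $k\ge H$ with $\eta_{k-H+1},\dots,\eta_k\le R$ satisfies

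$$\max_h\|\theta_h^{(k)}-\theta_h^\star\|\le\eta_k,\qquad\mathcal L(\pi_{\theta^{(k)}})\le2H\eta_k(2\eta_k/\Delta)^\alpha.$$

The next corollary answers the question of Section 1 for episodic problems. The notation $\widetilde O$ hides logarithmic factors that do not depend on $T$.

**Corollary 1 (Smoothed sample complexity and regret).** Consider a $\sigma$-smooth MDP satisfying Assumption 1 with $b>0$. Each statement below holds with probability at least $1-\delta$.

1. With $H$ epochs of a suitable common size, Algorithm 1 returns a greedy policy with loss at most $\tau$. The number of episodes is
$$\widetilde O\Big(p^{-H}\Big[\frac{A^{12}H^5}{\sigma^{10}b^2}+\frac{A^6H^4}{\sigma^5b\,\tau}\Big]\Big).$$
2. With $\varepsilon=0$ and $N_k=\lceil2^{k/H}\rceil$, the regret after any $T\ge3$ episodes is at most
$$\widetilde O\Big(\frac{A^{12}H^6}{\sigma^{10}b^2}\Big)+O\Big(\frac{A^6H^4}{\sigma^5b}\log T\,\log\frac{2H\log T}{\delta}\Big).$$

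**Remark 1 (No tuning).** The algorithm in part 2 needs no knowledge of $\sigma$, $b$, $\delta$, or $T$. The dimension enters through $\sigma$, since $\rho\le1/d$.

**Remark 2 (Perturbing the weights removes $b$).** Suppose that each $\theta_h^\star$ is also random and has a coordinate with density at most $1/\sigma$. A union bound gives $b\ge\sigma\delta/(2H)$ with probability at least $1-\delta$. The greedy algorithm then needs $\mathrm{poly}(A,H,1/\sigma,1/\tau,1/\delta)$ episodes.

The factor $p^{-H}$ equals one for greedy data and is at most $e^{2\varepsilon H}$ for $\varepsilon\le1/2$. The next theorem shows that exponential growth in $\varepsilon H$ does occur.

**Theorem 2 (Exploration destabilizes LSVI).** For every $H\ge2$ and $\varepsilon\in(0,1]$, there is a $(\sqrt\varepsilon/8)$-smooth MDP satisfying Assumption 1, with $d=1$, $A=2$, and $b=1$, that has the following property. If Algorithm 1 uses exploration rate $\varepsilon$ and

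$$32000\,\varepsilon^{-2}\log(6H)\le N_k\le\tfrac15(1+\varepsilon/40)^{H-1},$$

then, conditionally on any history before epoch $k$, with probability at least $1/3$,

$$\max\{\mathcal L(\pi_{\theta^{(k-1)}}),\mathcal L(\pi_{\theta^{(k)}})\}\ge1/8.$$

**Remark 3 (Range of $\varepsilon$).** Polynomial epoch sizes suffice when $\varepsilon=O((\log H)/H)$. When $\varepsilon H/\log H\to\infty$, no polynomial threshold on the epoch size suffices, even if $\theta^{(0)}=\theta^\star$. The greedy version solves the instance of Theorem 2 in $\mathrm{poly}(H,1/\varepsilon)$ episodes.

The last theorem applies to all algorithms. They may know the transition kernel and query a generative model at any state-action pair. For a discounted MDP, realizability uses a single vector $\theta^\star$, and loss refers to discounted values.

**Theorem 3 (Limits of smoothing).** Let $n\ge16$, $d=n^2+1$, and $\sigma=d^{-5/2}$. In each case below, there is a family of $\sigma$-smooth realizable MDPs with two actions. Every algorithm using at most $N$ queries has, on some member of the family, probability less than $1/2$ of returning a policy with loss at most $1/(20\sqrt d)$.

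1. *Episodic:* any $H\ge n^3$ and $b\in[e^{-n/1024},1]$, with $N=1/(16b^2)$.
2. *Discounted:* any discount factor $\gamma\in[1-2/n^2,1)$, with $\|\theta^\star\|=1$ and $N=e^{n/512}/16$.

**Remark 4 (Necessity of the hypotheses).** Take $H=n^3$ and $b=e^{-n/1024}$. All other parameters are then polylogarithmic in $1/b$, so the power $b^{-2}$ in Corollary 1(1) is optimal. Thus diversity without a margin, which suffices under completeness [9], is insufficient under realizability. In part 2, the proof of Lemma 1 gives inverse-polynomial diversity and margin for every policy at every time. Even together, these conditions cannot replace a warm start in discounted problems.

### 4.4 The Roadmap of Proofs, Comparison with Existing Works, and Limitations

Least squares does not increase errors in the empirical norm. LSVI can nevertheless amplify them, because a label evaluates the *greedy* next action while the next regression controls the *played* action. We bound this discrepancy by the fraction $C$ of states with a small gap. Up to sampling error, the squared error multiplier is $p^{-1}(1+2C/\rho)$. The radius $R$ makes $C$ of order $\rho/H$, so the product of all multipliers is $O(p^{-H})$.

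In [1], the fraction of non-optimal actions gives an additive error in a local discounted analysis. Here it bounds a multiplier, and only later stages must be accurate. Since the last stage has no successor, the local argument yields global convergence.

Theorem 3 uses a hidden hypercube vertex, polynomial features, and shrinking values, following [2, 3]. Deferring a value by dividing it by $\gamma$ appears in [22]. Our transition rule must also absorb fresh noise in every coordinate at every step. It does so with a uniformly random threshold, a device familiar from the Becker–DeGroot–Marschak mechanism [23].

The results concern linear models, and the polynomial exponents in $A$, $H$, and $1/\sigma$ are not optimized. Algorithm 1 discards old data, so Theorem 1 does not cover LSVI with an unlimited replay buffer.

## 5 Conclusions and Discussions

In smoothed episodic MDPs with non-negligible optimal weights, value iteration needs neither Bellman completeness nor exploration. Its stability comes from the agreement between greedy data and greedy labels, and too much random exploration breaks that agreement. Without the finite horizon or the lower bound on the weights, no algorithm is efficient in general. Unlimited replay buffers and nonconvex function classes remain open. For the latter, regression need not be non-expansive.

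## References

[1] S. Zhang, H. Li, M. Wang, M. Liu, P.-Y. Chen, S. Lu, S. Liu, K. Murugesan, S. Chaudhury. On the convergence and sample complexity analysis of deep Q-networks with ε-greedy exploration. NeurIPS, 2023.

[2] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021.

[3] G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022.

[4] Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. NeurIPS, 2021.

[5] D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. COLT, 2022.

[6] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. JACM, 2004.

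[7] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.

[8] H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.

[9] L. Civitavecchia, M. Papini. Exploration-free reinforcement learning with linear function approximation. Reinforcement Learning Journal 6, 2025.

[10] M. Saravanan, R. K. Salla. When can pure exploitation succeed in linear RL? Decoys and self-identifiability for greedy LSVI. Reinforcement Learning Journal 7, 2026.

[11] R. Wang, D. Foster, S. Kakade. What are the statistical limits of offline RL with linear function approximation? ICLR, 2021.

[12] A. Block, M. Simchowitz. Efficient and near-optimal smoothed online learning for generalized linear functions. NeurIPS, 2022.

[13] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.

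[14] S. Du, Y. Luo, R. Wang, H. Zhang. Provably efficient Q-learning with function approximation via distribution shift error checking oracle. NeurIPS, 2019.

[15] D. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. COLT, 2025.

[16] J. Tsitsiklis, B. Van Roy. Regression methods for pricing complex American-style options. IEEE Transactions on Neural Networks, 2001.

[17] R. Wang, Y. Wu, R. Salakhutdinov, S. Kakade. Instabilities of offline RL with pre-trained neural representation. ICML, 2021.

[18] S. Meyn. The projected Bellman equation in reinforcement learning. IEEE Transactions on Automatic Control, 2024.

[19] P. Mehta, S. Meyn. Optimistic training and convergence of Q-learning. arXiv:2602.06146, 2026.

[20] Y. Hu, N. Kallus, M. Uehara. Fast rates for the regret of offline reinforcement learning. COLT, 2021.

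[21] Y. Duan, M. Wainwright. Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233, 2024.

[22] P. Amortila, N. Jiang, T. Xie. A variant of the Wang–Foster–Kakade lower bound for the discounted setting. arXiv preprint, 2020.

[23] G. Becker, M. DeGroot, J. Marschak. Measuring utility by a single-response sequential method. Behavioral Science, 1964.

---

# Supplementary Materials

Appendix A defines the empirical quantities and the concentration event. Appendices B and C prove the upper bounds. Appendices D and E prove the lower bounds.

## A Definitions and Notations

Fix an epoch $k$, and let $\widehat{\mathbb E}$ denote the average over its episodes. Write $\phi_h=\phi(s_h,a_h)$ for the played feature. Write $\psi_h$ for the feature of the action that is greedy at $s_h$ for the *old* weights $\theta_h^{(k-1)}$. The Bellman noise

$$\xi_h=r_h+V^\star_{h+1}(s_{h+1})-Q_h^\star(s_h,a_h)$$

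satisfies $|\xi_h|\le4$ and $\mathbb E[\xi_h\mid s_h,a_h]=0$. Define

$$\Sigma_h=\widehat{\mathbb E}[\phi_h\phi_h^\top],\quad G_h=\widehat{\mathbb E}[\psi_h\psi_h^\top],\quad\nu_h=\widehat{\mathbb E}[\phi_h\xi_h],\quad C_h=\widehat{\mathbb E}[\mathbf 1\{\mathrm{gap}_h(s_h)\le2R\}].$$

None of these quantities involves the new weights. We use the norm $\|w\|_h^2=w^\top\Sigma_hw$.

Consider $N$ independent, identically distributed Euclidean vectors of norm at most $M$. The distance between their average and their mean has expectation at most $M/\sqrt N$. Changing one vector changes this distance by at most $2M/N$. By McDiarmid's inequality, with probability at least $1-\delta'$ the distance is at most

$$M\big(1+\sqrt{2\log(1/\delta')}\big)/\sqrt N.$$

Condition on the past and apply this bound to the four averages above, with $\delta'=\delta/(8Hk^2)$ and the Frobenius norm for matrices. A union bound over $h$ and $k$ gives an event $\mathcal E$ of probability at least $1-\delta$. Since $\mathbb E[\phi_h\phi_h^\top]\succeq p\,\mathbb E[\psi_h\psi_h^\top]$, on $\mathcal E$ every epoch and stage satisfy

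$$\Sigma_h\succeq(\rho-u_k)I,\qquad pG_h\preceq\Sigma_h+2u_kI,\qquad\|\nu_h\|\le4u_k,\qquad C_h\le\frac\rho{8H}+u_k.\tag{3}$$

## B Proof of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Work on $\mathcal E$. All gaps are at most $2$, so $\Delta\le2$ and $R\le1$. Hence $\eta_k\le R$ implies $u_k\le\rho/(8H)$. By (3),

$$\|w\|^2\le(2/\rho)\|w\|_j^2\qquad\text{for all }w\text{ and }j.\tag{4}$$

Let $w_j=\theta_j^{(k)}-\theta_j^\star$, and define the label error

$$D_j=\max_a\langle\theta_j^{(k)},\phi(s_j,a)\rangle-V_j^\star(s_j),\qquad D_{H+1}=0.$$

*Step 1: regression does not increase the label error.* The label at stage $j$ equals $\langle\theta_j^\star,\phi_j\rangle+\xi_j+D_{j+1}$. The normal equations give

$$\Sigma_jw_j=\nu_j+\widehat{\mathbb E}[\phi_jD_{j+1}].$$

Take the inner product with $w_j$ and apply the Cauchy–Schwarz inequality, (3), and (4). This yields

$$\|w_j\|_j\le4u_k\sqrt{2/\rho}+\big(\widehat{\mathbb E}D_{j+1}^2\big)^{1/2}.\tag{5}$$

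*Step 2: the label error near the ground truth.* Suppose that both $\theta_j^{(k-1)}$ and $\theta_j^{(k)}$ are within $R$ of $\theta_j^\star$. If $\mathrm{gap}_j(s_j)>2R$, all three vectors have the same greedy action, so $D_j=\langle w_j,\psi_j\rangle$. At every other state, $|D_j|\le\|w_j\|$. Therefore,

$$\begin{aligned}
\widehat{\mathbb E}D_j^2&\le w_j^\top G_jw_j+C_j\|w_j\|^2\\
&\le\frac1p\Big(\|w_j\|_j^2+\Big(3u_k+\frac\rho{8H}\Big)\|w_j\|^2\Big)\le\frac{1+1/H}{p}\,\|w_j\|_j^2.
\end{aligned}\tag{6}$$

The last inequality uses $u_k\le\rho/(8H)$ and (4).

*Step 3: induction over stages.* Put $\beta=\sqrt{(1+1/H)/p}$. We prove for $j=H,H-1,\dots,h$ that

$$\|w_j\|_j\le4u_k\sqrt{2/\rho}\,\sum_{m=0}^{H-j}\beta^m.\tag{7}$$

Since $\beta^m\le\sqrt e\,p^{-H/2}$, inequalities (4) and (7) imply

$$\|w_j\|\le8\sqrt e\,Hp^{-H/2}u_k/\rho\le\eta_k\le R.$$

For $j=H$, (7) follows from (5). Suppose that (7) holds at stage $j+1>h$. The new weights at that stage are within $R$ of the truth by the last display, and the old weights are within $R$ by hypothesis. Thus (6) applies at stage $j+1$. Substituting it into (5) gives (7) at stage $j$. ∎

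**Proof of Theorem 1.** Apply Lemma 2 in epoch $k-H+1$ with $h=H$, where its condition on the old weights is empty. Then apply it in the following epochs with $h=H-1,\dots,1$. Each conclusion supplies the next hypothesis, and the last gives the bound on the weights.

Weights within $\eta_k$ of $\theta_h^\star$ select an action whose $Q_h^\star$-value is within $2\eta_k$ of the maximum. That action is optimal whenever $\mathrm{gap}_h(s_h)>2\eta_k$. By Assumption 2, each term in (1) is at most $2\eta_k(2\eta_k/\Delta)^\alpha$. ∎

## C Proof of Lemma 1 and Corollary 1

**Proof of Lemma 1.** Under any policy, the law of $s_h$ is a mixture of $\sigma$-smooth laws, so it is $\sigma$-smooth. Fix a unit vector $v$ and put $Z=\langle v,\phi(s_h,a_h)\rangle$. A union bound over actions gives $\mathbb P(|Z|\le t)\le2At/\sigma$. Hence

$$\mathbb EZ^2\ge\int_0^{\sigma/(2A)}2t\,(1-2At/\sigma)\,dt=\frac{\sigma^2}{12A^2}.$$

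For each pair of actions, the difference of their $Q_h^\star$-values has density at most $1/(\sigma b)$. Therefore $\mathbb P(\mathrm{gap}_h(s_h)\le t)\le\binom A2\,2t/(\sigma b)\le A^2t/(\sigma b)$. ∎

**Proof of Corollary 1.** By Lemma 1, $\alpha=1$ and $R=\rho\Delta/(16H)$. The loss bound of Theorem 1 becomes $4H\eta_k^2/\Delta$.

For part 1, it suffices that $\eta_k^2\le\min\{R^2,\Delta\tau/(4H)\}$ for $k\le H$. By (2), this holds with a common epoch size

$$N=\widetilde O\Big(p^{-H}\Big[\frac{H^4}{\rho^4\Delta^2}+\frac{H^3}{\rho^2\Delta\tau}\Big]\Big).$$

Multiplying by $H$ and substituting $\rho$ and $\Delta$ gives the claim.

For part 2, let $k_0$ be the first index such that $\eta_k\le R$ for all $k\ge k_0$. By (2), $2^{k_0/H}=\widetilde O(H^4\rho^{-4}\Delta^{-2})$. The epochs before $k_0+H$ contain $O(H2^{k_0/H})$ episodes, and each has loss at most $2H$ by (1). This gives the first term.

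Since $N_k\le2N_{k-1}$, each epoch $k\ge k_0+H$ contributes at most

$$N_k\frac{4H\eta_{k-1}^2}{\Delta}=O\Big(\frac{H^3\log(8Hk^2/\delta)}{\rho^2\Delta}\Big).$$

At most $1+H\log_2T$ epochs begin within $T$ episodes. Summing over them gives the second term. ∎

## D Proof of Theorem 2

**The instance.** Here $p=1-\varepsilon/2$. A state is a triple $(y,g_0,g_1)$ with level $y\in\{1/4,1/2\}$. At every stage, $g_0$ and $g_1$ are fresh independent uniform variables on $[-\sqrt\varepsilon/16,\sqrt\varepsilon/16]$. The features are

$$\phi(s,0)=g_0,\qquad\phi(s,1)=y+g_1,$$

so the MDP is $(\sqrt\varepsilon/8)$-smooth.

The initial level is uniform. Action $0$ sets the next level to $1/4$. Action $1$ preserves level $1/2$, and it raises level $1/4$ to $1/2$ with probability $(1-p)/p$. The rewards are

$$r_h=\phi(s_h,a_h)-\phi(s_{h+1},1)\quad(h<H),\qquad r_H=\phi(s_H,a_H)+\xi,$$

where $\xi$ is independent and uniform on $[-1,1]$.

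At every state, $\phi(s,1)-\phi(s,0)\ge1/8$. Backward induction gives $Q_h^\star=\phi$, so $\theta_h^\star=1$. A greedy policy is optimal if all its weights are positive. Otherwise it always takes action $0$ at some stage and has loss at least $1/8$.

We may therefore assume that all entries of $\theta^{(k-1)}$ are positive. It remains to show that $\theta=\theta^{(k)}$ has a non-positive entry with probability at least $1/3$. Write $N=N_k$.

**The error multiplier.** The behavior policy takes action $1$ with probability $p$, so the level remains uniform at every stage. Let $\psi_{h+1}=\phi(s_{h+1},1)$ and $W_h=\phi_h(\psi_{h+1}-\phi_h)$. If $\theta_{h+1}>0$, the label at stage $h$ is $\phi_h+(\theta_{h+1}-1)\psi_{h+1}$. Hence

$$\theta_h-1=\lambda_h(\theta_{h+1}-1),\qquad\lambda_h=1+\widehat{\mathbb E}W_h\big/\widehat{\mathbb E}\phi_h^2.\tag{8}$$

Each perturbation has variance $\varepsilon/768$, so

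$$\mathbb EW_h=p\cdot\frac12\cdot\frac{1-p}{p}\cdot\frac1{16}-\frac\varepsilon{768}=\frac{11\varepsilon}{768}\ge\frac\varepsilon{100}+\frac\varepsilon{250}.$$

Also $|W_h|\le1/2$ and $\phi_h^2\le1/3$. Hoeffding's inequality gives

$$\mathbb P(\widehat{\mathbb E}W_h<\varepsilon/100)\le\exp(-2N\varepsilon^2/250^2)\le1/(6H).$$

Thus, with probability at least $5/6$, we have $\lambda_h\ge1+\varepsilon/40$ for all $h<H$. This event depends only on states and actions.

**The initial error.** Condition on all states and actions. The variable $\theta_H-1=\sum_i\phi_H^i\xi^i/\sum_i(\phi_H^i)^2$ is symmetric. Considering the summand with the largest $|\phi_H^i|$ shows that its density is at most

$$\frac{\sum_i(\phi_H^i)^2}{2\max_i|\phi_H^i|}\le\frac N2.$$

For $t=(1+\varepsilon/40)^{-(H-1)}$, it follows that $\mathbb P(\theta_H-1\le-t)\ge1/2-Nt/2\ge2/5$.

Both events hold with probability at least $(5/6)(2/5)=1/3$. On their intersection, if every $\theta_h$ were positive, (8) would give $\theta_1-1\le-1$. This is a contradiction. ∎

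## E Proof of Theorem 3

All instances share their features and transitions. A hidden vector $\omega\in\{\pm1\}^n$ determines the rewards, but any fixed query is exponentially unlikely to reveal anything about it. Throughout, $\gamma\in[1-2/n^2,1]$.

### E.1 States and Transitions

Identify $\mathbb R^d$ with pairs $z=(c,X)$, where $c\in\mathbb R$ and $X\in\mathbb R^{n\times n}$. Define

$$z(\omega)=c+\omega^\top X\omega,\qquad\bar X=\frac{X+X^\top}2+\frac{1-\operatorname{tr}X}{n}I.$$

Then $\operatorname{tr}\bar X=1$ and $\omega^\top\bar X\omega=\omega^\top X\omega+1-\operatorname{tr}X$. Call $z$ *admissible* if $\|z\|\le2$ and $\bar X\succeq0$.

A state is a pair $s=(z_+,z_-)$ of admissible vectors. The actions are $+$ and $-$, with $\phi(s,\pm)=z_\pm/2$. The unit vector $\theta_\omega=(1,\omega\omega^\top)/\sqrt d$ defines

$$Q_\omega(s,\pm)=\langle\theta_\omega,\phi(s,\pm)\rangle=z_\pm(\omega)/(2\sqrt d).$$

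Below, $g_+$ and $g_-$ are fresh independent uniform vectors in $[-n^{-4},n^{-4}]^d$. They satisfy $|g_\pm(\omega)|\le2/n^2$.

*Initial state.* Draw $j$ uniformly from $\{2,\dots,n\}$, and set

$$z_\pm=\big(0,\tfrac14(e_1\pm e_j)(e_1\pm e_j)^\top\big)+g_\pm.$$

*Transition.* Let $z=(c,X)$ be the vector of the chosen action. By a fixed measurable rule, select a top eigenvector $x$ of $\bar X$ with $\|x\|^2=1/n$, and an index $i$ with $|x_i|\le1/n$. Put

$$P_\pm=\bar X-xx^\top+\Big(1-\frac8n\Big)\Big(x\pm\frac{e_i}{n-8}\Big)\Big(x\pm\frac{e_i}{n-8}\Big)^\top.$$

Draw $U$ uniformly from $[-1/8,1/8]$. The next state is

$$z'_\pm=\gamma^{-1}(\mp2U/n,\;P_\pm)+g_\pm.$$

**Lemma 3 (Validity).** All these vectors are admissible, and the MDP is $d^{-5/2}$-smooth.

*Proof.* The top eigenvalue of $\bar X$ is at least $1/n$, so $P_\pm\succeq0$. Since $n\ge16$,

$$\operatorname{tr}P_\pm=1-\frac8{n^2}\pm\frac{2x_i}n+\frac1{n(n-8)}\le1-\frac4{n^2}.$$

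Thus the matrix part of every initial or next vector has the form $X'=P+G$. Here $P\succeq0$, $\operatorname{tr}P\le1-2/n^2$, and all entries of $G$ are at most $n^{-4}$ in absolute value. Consequently,

$$\lambda_{\min}(\overline{X'})\ge-n^{-3}+\frac{2n^{-2}-n^{-3}}n\ge0.$$

The vector has norm at most $1+1/(2n)+\sqrt d\,n^{-4}\le2$.

For smoothness, every unit vector has a coordinate of magnitude at least $d^{-1/2}$. Condition on everything except the noise in that coordinate of one action's feature. This noise is uniform on an interval of length $n^{-4}$. Both densities in Definition 1 are therefore at most $n^4\sqrt d\le d^{5/2}$. ∎

### E.2 Rewards

Define

$$r_\omega(s,a)=Q_\omega(s,a)-\gamma\,\mathbb E\big[\max_{a'}Q_\omega(s',a')\mid s,a\big]\in[-2,2].$$

In the discounted instance, the reward is $r_\omega$. The bounded function $Q_\omega$ solves the Bellman equation, so it equals $Q^\star$.

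In the episodic instance, set $\gamma=b^{1/(H-1)}$. This is allowed because $\gamma\ge1-n/(1024(H-1))\ge1-2/n^2$. The reward at stage $h<H$ is $\gamma^{h-1}r_\omega$. The last reward takes values $\pm1$ and has mean $b\,Q_\omega(s,a)$. Backward induction gives $\theta_h^\star=\gamma^{h-1}\theta_\omega$, so $\min_h\|\theta_h^\star\|=b$.

**Lemma 4 (Rewards hide $\omega$).** There is a function $r_\circ$, independent of $\omega$, such that for every $(s,a)$ and uniformly random $\omega$,

$$\mathbb P\big(r_\omega(s,a)\ne r_\circ(s,a)\big)\le2e^{-n/512}.$$

*Proof.* Let $t=\langle x,\omega\rangle$. Since $\|x\|^2=1/n$, Hoeffding's inequality gives $\mathbb P(|t|>1/16)\le2e^{-n/512}$. Fix $\omega$ with $|t|\le1/16$. Expanding $P_\pm$ gives

$$\gamma z'_\pm(\omega)=\omega^\top\bar X\omega-\frac8nt^2+\frac1{n(n-8)}\pm\frac2n(t\omega_i-U)+\gamma g_\pm(\omega).$$

Put $\zeta=\gamma n(g_+(\omega)-g_-(\omega))/4$. Using $\max\{v,v'\}=(v+v')/2+|v-v'|/2$, we obtain

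$$\gamma\,\mathbb E\max_\pm z'_\pm(\omega)=\omega^\top\bar X\omega-\frac8nt^2+\frac1{n(n-8)}+\frac2n\,\mathbb E|t\omega_i+\zeta-U|.\tag{9}$$

The variable $\zeta$ is centered and independent of $U$, and $|\zeta|\le1/n\le1/16$. Its variance does not depend on $\omega$, because all entries of $(1,\omega\omega^\top)$ are $\pm1$. For $|y|\le1/8$, we have $\mathbb E|y-U|=4y^2+1/16$. The last term of (9) therefore equals

$$\frac8nt^2+\frac8n\mathbb E\zeta^2+\frac1{8n}.$$

The terms in $t^2$ cancel. Thus (9) equals $\omega^\top\bar X\omega+\kappa$, where $\kappa$ depends only on $n$ and $\gamma$. It follows that

$$r_\omega(s,a)=\frac{c+\operatorname{tr}X-1-\kappa}{2\sqrt d}=:r_\circ(s,a).\qquad\blacksquare$$

### E.3 The Query Bound

Draw $\omega$ uniformly. Consider a reference run in which the algorithm receives $r_\circ$ in place of $r_\omega$. In the episodic case, also replace the last-stage rewards by fair signs. The queries and the output policy $\pi_\circ$ of this run are independent of $\omega$.

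*The reference policy is usually poor.* At an initial state with index $j$, the optimal action is the sign of $\omega_1\omega_j$. The other action loses at least $(1-4/n^2)/(2\sqrt d)\ge1/(4\sqrt d)$.

Given $\pi_\circ$, let $f_j$ be its probability of choosing the wrong first action when the index is $j$. The signs $\omega_1\omega_j$ are independent and uniform. Hence the $f_j$ are independent variables in $[0,1]$ with mean $1/2$. By Hoeffding's inequality, their average is below $1/4$ with probability at most $e^{-(n-1)/8}<1/6$. Outside this event, $\mathcal L(\pi_\circ)\ge1/(16\sqrt d)$.

*The discounted case.* Couple the actual run with the reference run by using the same transitions and internal randomness. They coincide unless some reference query has $r_\omega\ne r_\circ$. By Lemma 4, this has probability at most $2Ne^{-n/512}\le1/8$. The success probability is therefore at most $1/8+1/6<1/2$.

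*The episodic case.* First replace only the last-stage rewards of the actual run by fair signs. A sign with mean $m$ has relative entropy at most $m^2$ with respect to a fair sign, and here $|m|\le b$. By the chain rule and Pinsker's inequality, the replacement changes the law of the output by at most $\sqrt{Nb^2/2}=1/\sqrt{32}$ in total variation.

Since $N\le e^{n/512}/16$, the preceding coupling applies to the modified run. The success probability is at most $1/\sqrt{32}+1/8+1/6<1/2$.

Both bounds are averages over $\omega$, so each holds for at least one instance. ∎
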